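# Sharp rates for the Dinh–Muu algorithm for bilevel programs with Lipschitz variational inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Dinh and Muu gave linesearch algorithms that converge to the solution of a variational inequality nearest to a given point, provided the operator is pseudomonotone with respect to the solution set. We determine the worst-case rates of their first algorithm, with the Euclidean auxiliary function, for locally Lipschitz operators. Under an error bound with exponent $\theta\in(0,1]$, the error after $k$ iterations is $O(k^{-\theta/(12-2\theta)})$, and a monotone problem in $\mathbb R^4$ attains this order. Under strong pseudomonotonicity with respect to the solution, the error is $O(k^{-1/5})$, and a strongly convex quadratic program in three variables attains this order. Both examples exist for every choice of the algorithm's parameters. On affine feasible sets and with a small step parameter, the sharp order becomes $k^{-1/3}$ for strongly monotone operators, but it remains $k^{-1/5}$ under strong pseudomonotonicity with respect to the solution.

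**Keywords** Bilevel variational inequality · Pseudomonotonicity · Hybrid projection method · Armijo linesearch · Rate of convergence · Lower bound

**Mathematics Subject Classification** 65K15 · 90C33 · 90C60

## 1 Introduction

A variational inequality often has many solutions, and a natural way to select one is to ask for the solution closest to a guess. Let $C\subseteq\mathbb R^n$ be closed and convex, let $F:\mathbb R^n\to\mathbb R^n$ be continuous, and let $x^g\in C$. The selection problem is the bilevel program

$$\min\{\|x-x^g\|:x\in S\},\tag{1.1}$$

where $S$ is the solution set of the lower problem

$$\text{find }s\in C\text{ with }\langle F(s),y-s\rangle\ge0\quad\forall y\in C.\tag{1.2}$$

Dinh and Muu [2] solved (1.1) assuming only that $S\neq\emptyset$ and that $F$ is pseudomonotone with respect to $S$. Their Algorithm 1 takes a linesearch extragradient step of the Iusem–Svaiter type [5], turns it into a cutting plane, and passes the cut to the hybrid projection scheme of Haugazeau [4] (see also [8, 9], and [10] for a related method for equilibrium problems). They proved that the iterates $x^k$ converge to the solution $x^*$ of (1.1), but gave no rate. We ask how far their theorem can be made quantitative.

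The closest earlier results known to us are due to Pang [6]. For Haugazeau's scheme he proved the rate $O(1/k)$ for the objective value and $O(k^{-1/2})$ for the iterates, provided the depth of each cut is at least proportional to the distance from the feasible set. He also gave a regular example in which alternating between two halfspaces forces the order $1/k$, and showed that convergence can be arbitrarily slow without regularity. Rates for Halpern-type methods under Hölder error bounds are obtained in [1]. These results do not cover the algorithm of [2]. When $F(x^*)\ne0$, the depth of its cuts can be of the order of the *cube* of the error, even for a well conditioned quadratic program.

We study this algorithm with the Euclidean auxiliary function and a locally Lipschitz $F$. Theorem 3.1 gives three upper bounds, valid for every closed convex $C$:

- The least residual among the first $k$ iterates is $o(k^{-1/6})$.
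- Under an error bound with exponent $\theta$, we have $\|x^k-x^*\|=O(k^{-\theta/(12-2\theta)})$. For $\theta=1$ this is $O(k^{-1/10})$.
- Under strong pseudomonotonicity with respect to $x^*$, we have $\|x^k-x^*\|=O(k^{-1/5})$.

Our main results, Theorems 4.1 and 4.2, show that none of these exponents can be increased, whatever values are fixed for the parameters $\rho,\eta$ of the algorithm. For instance, take $\rho=1$, $\eta=1/2$ and

$$C=\{x\in\mathbb R^3:x_3=0\},\qquad F(x)=(x_1,\,2x_2,\,1+x_3),\qquad x^g=(2,1,0).\tag{1.3}$$

Then accuracy $\varepsilon$ requires of the order of $\varepsilon^{-5}$ iterations.

The exponent in (1.3) is caused by the backtracking. The accepted step length jumps across a surface, so an open cone of directions never occurs as the normal of a cut. On affine sets a small $\rho$ removes the jump, and the sharp order for strongly monotone operators improves to $k^{-1/3}$. There is no such improvement when, in the spirit of [2], the monotonicity assumption is made only with respect to the solution (Theorems 3.2 and 4.3).

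We borrow two ideas from [6]: the recursion for the objective gap, and the observation that an oblique cut gains only the square of its depth.

## 2 Preliminaries

We write $P_C$ for the Euclidean projection onto $C$.

**Lemma 2.1** [3] *The map $P_C$ is nonexpansive. A point $\pi\in C$ equals $P_C(x)$ exactly when $\langle x-\pi,y-\pi\rangle\le0$ for all $y\in C$.*

We always suppose that $S\ne\emptyset$, that $x^g\notin S$, and that the following two assumptions hold:

(A1) $F$ is Lipschitz on bounded subsets of $C$;

(A2) $F$ is pseudomonotone with respect to $S$, that is, $\langle F(x),x-s\rangle\ge0$ for all $x\in C$ and $s\in S$.

Then $S$ is closed and convex [2, Lemma 2.2], and $x^*=P_S(x^g)$. Some statements use one of two further assumptions:

(A3) $F$ is strongly pseudomonotone with respect to $x^*$, that is, for some $\mu>0$,
$$\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2\quad\forall x\in C;$$

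(A4) for some $\theta\in(0,1]$ and $K>0$, and all $x\in C$ near $x^*$,
$$\operatorname{dist}(x,S)\le K\|x-P_C(x-\rho F(x))\|^\theta.$$

Here $\rho$ is the step parameter of the algorithm below. Monotone operators satisfy (A2), and strongly monotone ones satisfy (A3). The inequality in (A3) forces $S=\{x^*\}$ and hence implies (A2).

We write $A_k\lesssim A'_k$ if $A_k\le KA'_k$ for all large $k$, with $K$ independent of $k$. The symbol $\asymp$ means that both $\lesssim$ and $\gtrsim$ hold. The letters $c,K$ denote positive constants that may change from line to line.

**Lemma 2.2** *Let $\gamma>1$, and let $A_k>0$ be eventually nonincreasing with limit $0$.*

(i) *If $A_k-A_{k+1}\gtrsim A_k^\gamma$, then $A_k\lesssim k^{-1/(\gamma-1)}$.*

(ii) *If $A_k-A_{k+1}\lesssim A_k^\gamma$, then $A_k\gtrsim k^{-1/(\gamma-1)}$.*

*Proof* The increment $A_{k+1}^{1-\gamma}-A_k^{1-\gamma}$ lies between $(\gamma-1)A_k^{-\gamma}(A_k-A_{k+1})$ and $(\gamma-1)A_{k+1}^{-\gamma}(A_k-A_{k+1})$. In case (i) it is eventually bounded away from zero. In case (ii) it is bounded above, because $A_{k+1}/A_k\to1$. Summing over $k$ gives both claims. □

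## 3 The algorithm and its rates of convergence

With the auxiliary function $L(x,y)=\frac12\|x-y\|^2$, the first algorithm of [2] reads as follows.

**Algorithm 1** Fix $\rho>0$ and $\eta\in(0,1)$, and put $x^1=x^g$. Given $x^k\notin S$, do the following.

*Step 1.* Put $y^k=P_C(x^k-\rho F(x^k))$.

*Step 2.* Let $\eta_k$ be the largest of $1,\eta,\eta^2,\dots$ for which $z^k=(1-\eta_k)x^k+\eta_ky^k$ satisfies
$$\langle F(z^k),z^k-y^k\rangle\ge\frac1{2\rho}\|x^k-y^k\|^2.\tag{3.1}$$
Put
$$\sigma_k=\frac{\langle F(z^k),x^k-z^k\rangle}{\|F(z^k)\|^2},\qquad u^k=P_C(x^k-\sigma_kF(z^k)).$$

*Step 3.* Put $B_k=C\cap C_k\cap D_k$, where
$$C_k=\{y:\|u^k-y\|\le\|x^k-y\|\},\qquad D_k=\{y:\langle x^k-x^g,y-x^k\rangle\ge0\}.$$

*Step 4.* Put $x^{k+1}=P_{B_k}(x^g)$.

By [2, Theorem 3.1] and its proof, the algorithm is well defined, $\sigma_k>0$, $S\subseteq B_k$, and $x^k\to x^*$. By continuity, $y^k$ and $z^k$ also tend to $x^*$. Let $\Lambda$ be a Lipschitz constant of $F$ on a compact convex subset of $C$ containing all these points. Put $R=\|x^*-x^g\|$ and

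$$e_k=\|x^k-x^*\|,\qquad d_k=R^2-\|x^k-x^g\|^2,\qquad r_k=\|x^k-y^k\|.$$

These are the error, the gap in the upper problem, and the residual of the lower problem. The proofs also use

$$g_k=\langle F(x^k),x^k-y^k\rangle,\qquad \delta_k=\|x^k-u^k\|,\qquad s_k=\|x^{k+1}-x^k\|.$$

**Lemma 3.1**

(i) *We have $B_k\subseteq D_{k+1}$. For $p\in D_k$,*
$$\|p-x^k\|^2\le\|p-x^g\|^2-\|x^k-x^g\|^2,$$
*with equality if $\langle x^k-x^g,p-x^k\rangle=0$. Moreover,*
$$e_k^2\le d_k\le2R\operatorname{dist}(x^k,S)\le 2Re_k,\qquad \delta_k^2/4\le s_k^2\le d_k-d_{k+1}.\tag{3.2}$$

(ii) *If $p\in C$ and $\langle F(z^k),z^k-p\rangle\ge0$, then $\|u^k-p\|<\|x^k-p\|$.*

(iii) *No iterate belongs to $S$. In particular, $d_k$, $r_k$ and $\delta_k$ are positive.*

*Proof* (i) The inclusion follows from Lemma 2.1, and the inequality from expanding the square. Take $p=x^*$ and $p=x^{k+1}$. The rest of (3.2) follows from $R\le\|x^k-x^g\|+\operatorname{dist}(x^k,S)$ and $x^{k+1}\in C_k$.

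(ii) We argue as in [2, Lemma 3.1]. We have $\langle F(z^k),x^k-p\rangle\ge\sigma_k\|F(z^k)\|^2$. Nonexpansiveness then gives $\|u^k-p\|^2\le\|x^k-p\|^2-\sigma_k^2\|F(z^k)\|^2$.

(iii) Suppose that $x^k\notin S$ and $x^{k+1}\in S$. By (A2) and (ii), $x^{k+1}$ is interior to $C_k$. It therefore minimizes the distance to $x^g$ over $C\cap D_k$. That minimizer is $x^k$, a contradiction. Finally, (ii) with $p=x^*$ gives $u^k\ne x^k$. □

The next lemma estimates the depth $\delta_k/2$ of the cut $C_k$.

**Lemma 3.2** *We have $\eta/(2+2\rho\Lambda)\le\eta_k\le\eta$ and $r_k^2\le\rho g_k$. Furthermore,*
$$\langle F(z^k),x^k-y^k\rangle\asymp g_k,\qquad \sigma_k\asymp\frac{g_k}{\|F(z^k)\|^2},\qquad \frac{g_k^{3/2}}{\|F(z^k)\|^2}\lesssim\delta_k\lesssim\frac{g_k}{\|F(z^k)\|}.\tag{3.3}$$

*Proof* We drop the index $k$. Lemma 2.1 gives $r^2\le\rho g$. For a trial value $t$ of $\eta_k$, the left side of (3.1) is at least
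$$(1-t)(g-\Lambda tr^2)\ge(1-t)(1-\rho\Lambda t)g.$$
Hence every $t\le1/(2+2\rho\Lambda)$ is accepted. The value $t=1$ is rejected, since the left side of (3.1) then vanishes.

Put $g'=\langle F(z),x-y\rangle$. Then $|g-g'|\le\Lambda r^2$, and $r^2\le2\rho g'$ by (3.1). Thus $g'\asymp g$, and the estimate for $\sigma=\eta_kg'/\|F(z)\|^2$ follows. The upper bound on $\delta$ follows from $\delta\le\sigma\|F(z)\|$.

By Lemma 2.1, $\sigma\langle F(z),u-y\rangle\le\langle x-u,u-y\rangle\le\delta r$. Also $\sigma\|F(z)\|\le\|x-z\|\le r$. Therefore
$$\sigma g'=\sigma\langle F(z),x-u\rangle+\sigma\langle F(z),u-y\rangle\le2\delta r\le2\delta\sqrt{\rho g},$$
which gives the lower bound on $\delta$. □

The errors $e_k$ need not decrease, and the bound $e_k\le\sqrt{d_k}$ loses half of the exponent. Under (A3) the following lemma avoids this loss.

**Lemma 3.3** *Under* (A3) *we have $e_k^2\lesssim g_k$. If in addition $F(x^*)\ne0$, then there is $K$ such that $e_j^2\le Kg_i$ for all large $i$ and all $j\ge i$.*

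*Proof* Consider the convex function
$$G(x)=\langle F(x^*),x-x^*\rangle+\|x-x^*\|^2.$$
Both terms are nonnegative on $C$. At the points under consideration, (A1) and (A3) give
$$G(x)\le\Big(1+\frac{\Lambda+1}{\mu}\Big)\langle F(x),x-x^*\rangle.\tag{3.4}$$
The point $y^k$ maximizes $\langle F(x^k),x^k-y\rangle-\|x^k-y\|^2/(2\rho)$ over $y\in C$. Testing with $y=x^k+t(x^*-x^k)$, where $t=\min\{1,\rho\mu\}$, gives $g_k\ge\frac t2\langle F(x^k),x^k-x^*\rangle$. Hence $e_k^2\le G(x^k)\lesssim g_k$.

Since $\langle F(x^*),y^k-x^*\rangle\ge0$, Lemma 3.2 also gives
$$g_k\lesssim\langle F(z^k),z^k-y^k\rangle\le G(z^k)+\Lambda\sqrt{\rho g_kG(z^k)}.$$
Consequently $g_k\lesssim G(z^k)$.

Now let $F(x^*)\ne0$, and let $j>i$ with $i$ large. The constants below do not depend on $i$ or $j$. Put $\gamma=\max\{g_i,G(x^i)\}\lesssim g_i$, and let $I$ be the segment $[x^i,x^*]$. Then $G\le\gamma$ on $I$. For $p\in I$ and $l\ge i$, (3.4) yields
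$$\langle F(z^l),z^l-p\rangle\ge cG(z^l)-\gamma-\Lambda\sqrt{\gamma G(z^l)}.$$
By Lemma 3.1(ii), there is therefore a constant $K_0\ge1$ such that
$$g_l>K_0\gamma\quad\Longrightarrow\quad I\subseteq C_l.\tag{3.5}$$

Let $l$ be the last index in $[i,j-1]$ with $g_l\le K_0\gamma$. Then $e_l^2\lesssim\gamma$. Since $F(x^*)\ne0$, (3.3) gives $\delta_l\lesssim\gamma$. We distinguish two cases.

*Case 1:* $u^l\in D_l$. Then $u^l\in B_l$, so
$$s_l^2\le\|u^l-x^g\|^2-\|x^l-x^g\|^2\le2R\delta_l+\delta_l^2.$$

*Case 2:* $u^l\notin D_l$. The segment $[u^l,x^*]\subseteq C\cap C_l$ meets the boundary of $D_l$ at a point $p'\in B_l$. By Lemma 3.1(i),
$$s_l^2\le\|p'-x^g\|^2-\|x^l-x^g\|^2=\|p'-x^l\|^2\le\max\{\delta_l,e_l\}^2.$$

In both cases $s_l^2\lesssim\gamma$. Thus $e_k^2\lesssim\gamma$ for $k=l+1$.

Since $\|x^i-x^g\|\le\|x^k-x^g\|$, we have $\langle x^k-x^g,x^i-x^k\rangle\le0$. On the other hand, $x^*\in D_k$. So some $p\in I$ satisfies $\langle x^k-x^g,p-x^k\rangle=0$. By (3.5), $p\in C_m$ for $k\le m<j$. Induction using $B_m\subseteq D_{m+1}$ gives $p\in D_j$. Hence
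$$\|p-x^j\|^2\le\|p-x^g\|^2-\|x^j-x^g\|^2\le\|p-x^g\|^2-\|x^k-x^g\|^2=\|p-x^k\|^2.$$
It follows that $e_j\le e_k+2\sqrt\gamma\lesssim\sqrt{g_i}$. □

**Theorem 3.1** *Suppose that* (A1) *and* (A2) *hold.*

(i) *We have $\sum_k r_k^6<\infty$ and $\min_{j\le k}r_j=o(k^{-1/6})$.*

(ii) *Under* (A4),
$$d_k\lesssim k^{-\theta/(6-\theta)},\qquad e_k\lesssim k^{-\theta/(12-2\theta)},\qquad \min_{j\le k}r_j\lesssim k^{-1/(6-\theta)}.$$

(iii) *Under* (A3), *$d_k\lesssim k^{-1/5}$ and $e_k\lesssim k^{-1/5}$. If moreover $F(x^*)=0$, then $e_k\lesssim k^{-1/2}$.*

*Proof* Since $F(z^k)$ is bounded, (3.2) and (3.3) give
$$r_k^6\lesssim g_k^3\lesssim d_k-d_{k+1},\qquad\text{and hence}\qquad \min_{k/2\le i\le k}g_i^3\lesssim \frac{d_{\lceil k/2\rceil}}k.\tag{3.6}$$
As $d_k\to0$, this proves (i).

Under (A4) we have $d_k\lesssim r_k^\theta$, so $d_k-d_{k+1}\gtrsim d_k^{6/\theta}$. Now (ii) follows from Lemma 2.2, (3.2) and (3.6).

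Under (A3) we have $d_k\lesssim e_k\lesssim\sqrt{g_k}$. Thus $d_k-d_{k+1}\gtrsim d_k^6$ and $d_k\lesssim k^{-1/5}$. By (3.6), some $i\in[k/2,k]$ has $g_i\lesssim k^{-2/5}$. If $F(x^*)\ne0$, Lemma 3.3 gives $e_k\lesssim k^{-1/5}$.

If $F(x^*)=0$, then $\|F(z^k)\|\le\Lambda(e_k+r_k)\lesssim\sqrt{g_k}$. By (3.3), $\delta_k\gtrsim\sqrt{g_k}\gtrsim d_k$. So $d_k-d_{k+1}\gtrsim d_k^2$, and $e_k^2\le d_k\lesssim1/k$. □

We now turn to affine sets $C$. We identify $C$ isometrically with $\mathbb R^N$ so that $x^*=0$, and let $f(x)$ be the component of $F(x)$ parallel to $C$. Then $S=f^{-1}(0)$, $r_k=\rho\|f(x^k)\|$ and $g_k=\rho\|f(x^k)\|^2$. With $\tau_m=\rho\eta^m$, the test (3.1) for the value $\eta^m$ becomes
$$(1-\eta^m)\big\langle f(x^k-\tau_mf(x^k)),f(x^k)\big\rangle\ge\tfrac12\|f(x^k)\|^2.\tag{3.7}$$
Let $\bar m$ be the least $m$ with $\eta^m<1/2$, and let $t_k=\rho\eta_k$ be the accepted step length. For $k\ge2$ put
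$$f^k=f(z^k),\qquad X^k=x^k-x^g,\qquad \beta_k=\frac{\langle f^k,X^k\rangle}{\|X^k\|^2},\qquad T^k=f^k-\beta_kX^k.$$
Thus $T^k$ is the part of $f^k$ orthogonal to $X^k$. Note that $X^k\to-x^g\ne0$, that $\beta_k\to0$, and that
$$d_k+e_k^2=2\langle x^g,x^k\rangle,\qquad d_k-e_k^2=-2\langle X^k,x^k\rangle.\tag{3.8}$$

**Lemma 3.4** *Let $C$ be affine and $F(x^*)\ne0$. Then $\|f^k\|\asymp\|f(x^k)\|$ and $\delta_k\asymp\|f(x^k)\|^3$. For $k\ge2$ there are $a_k\ge0$ and $b_k>0$ with*
$$X^{k+1}=a_kX^k-b_kf^k,\qquad a_k\ge1-b_k\|f^k\|/\|X^k\|.\tag{3.9}$$
*Call step $k$ tangential if $a_k>0$ and radial if $a_k=0$.*

(i) *In a tangential step, $x^{k+1}=x^k-b_kT^k$, $\;b_k\|T^k\|^2\asymp\|f(x^k)\|^4$, and $d_k-d_{k+1}=s_k^2$.*

(ii) *In a radial step, $s_k^2\le\frac12\delta_k\|X^{k+1}\|\le d_k-d_{k+1}$.*

(iii) *Fix $c>0$. For large $k$ with $\|T^k\|\ge c\|f^k\|$, the step is tangential and $s_k\asymp\|f(x^k)\|^3$.*

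*Proof* The first estimate follows from (3.7) and (A1). Since $u^k=x^k-\sigma_kf^k$, the second follows from (3.3). Within $C$, the cut $C_k$ is the halfspace
$$\langle f^k,y-x^k\rangle\le-\tfrac12\delta_k\|f^k\|.$$
The equation in (3.9) is the optimality condition for Step 4, and the inequality follows from $\|X^{k+1}\|\ge\|X^k\|$. If $b_k$ were zero, then $x^{k+1}=P_{D_k}(x^g)=x^k$, which is not in $C_k$. So $b_k>0$, and $\Delta=x^{k+1}-x^k$ satisfies $\langle f^k,\Delta\rangle=-\frac12\delta_k\|f^k\|$.

If $a_k>0$, then $\Delta\perp X^k$ by complementarity, which gives (i). If $a_k=0$, then $J:=\langle X^{k+1},\Delta\rangle=\frac12\delta_k\|X^{k+1}\|$. We have
$$s_k^2=J-\langle X^k,\Delta\rangle,\qquad d_k-d_{k+1}=J+\langle X^k,\Delta\rangle,\qquad\langle X^k,\Delta\rangle\ge0,$$
which gives (ii). In a radial step, $\|T^k\|/\|f^k\|$ is the sine of the angle between $X^k$ and $X^{k+1}$, and this tends to zero. So (iii) follows from (i). □

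**Theorem 3.2** *Let $C$ be affine, and let $F$ be $\Lambda$-Lipschitz and strongly monotone with modulus $\mu$ on $C$. If $\rho\Lambda^2\le\mu/4$ and $(1-\eta^{\bar m})(1-\rho\Lambda)\ge1/2$, then $e_k\lesssim k^{-1/3}$.*

*Proof* By Theorem 3.1(iii) we may assume $F(x^*)\ne0$. Note that $\|f(x^k)\|\asymp e_k$. The test (3.7) fails for $m<\bar m$ by strong monotonicity, and it holds for $m=\bar m$ by hypothesis. Hence $f^k=\tilde f(x^k)$, where $\tilde f(x)=f(x-\tau f(x))$ and $\tau=\tau_{\bar m}$.

The map $\tilde f$ is Lipschitz. For $z=x-\tau f(x)$ and $z'=x'-\tau f(x')$ we have $\|z-z'\|\ge\frac34\|x-x'\|$. Therefore
$$\langle\tilde f(x)-\tilde f(x'),x-x'\rangle\ge\|z-z'\|\big(\mu\|z-z'\|-\tau\Lambda^2\|x-x'\|\big)\ge\tfrac38\mu\|x-x'\|^2.$$

In a tangential step, $x^{k+1}-x^k=-b_kT^k$, and so
$$\begin{aligned}\|T^{k+1}\|^2&\le\|f^{k+1}-\beta_kX^{k+1}\|^2=\|T^k+(f^{k+1}-f^k)-\beta_k(x^{k+1}-x^k)\|^2\\&\le\|T^k\|^2-2\big(\tfrac38\mu-|\beta_k|\big)b_k\|T^k\|^2+Ks_k^2.\end{aligned}$$
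In a radial step, $f^k$ is parallel to $X^{k+1}$. Then $\|T^{k+1}\|\le\|f^{k+1}-f^k\|\lesssim s_k$, while $e_k^4\lesssim\delta_k\lesssim d_k-d_{k+1}$.

By Lemma 3.4, for a suitable $K$ the numbers $E_k=\|T^k\|^2+Kd_k$ satisfy $E_k-E_{k+1}\gtrsim e_k^4$ in both cases. Since $E_k\lesssim e_k$, Lemma 2.2 gives $E_k\lesssim k^{-1/3}$. Hence some $i\in[k/2,k]$ has $g_i^2\asymp e_i^4\lesssim k^{-4/3}$. Lemma 3.3 completes the proof. □

## 4 The examples and the sharpness of the rates

All our examples have the form
$$C=\mathbb R^N\times\{0\},\qquad F(x,t)=(f(x),1+t),\qquad x^*=0.\tag{4.1}$$
Thus $F(x^*)\ne0$, and Lemma 3.4 applies. If $f$ is monotone, strongly monotone or a gradient, then so is $F$. We begin with a lemma that bounds a component of $x^k$ by a power of the gap.

**Lemma 4.1** *Suppose that all late steps are tangential. Let $p\ge1$ and $\gamma>0$, and let $\xi_k$ be the norm of the projection of $x^k$ onto a fixed subspace. Call $k$ high if $\xi_k>\gamma d_k^p$, and low otherwise. Suppose that*

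(a) *$s_k\lesssim\xi_k^3$ and $\xi_k-\xi_{k+1}\gtrsim s_k$ for high $k$;*

(b) *$s_k\lesssim d_k^{2p}$ for low $k$.*

*Then $\xi_k\le2\gamma d_k^p$ for all large $k$.*

*Proof* Let $k$ be large, and let $k,\dots,j-1$ all be high. By (a), $\xi_k\ge\dots\ge\xi_j$ and
$$d_k-d_j=\sum_{l=k}^{j-1}s_l^2\le K\xi_k^3\sum_{l=k}^{j-1}(\xi_l-\xi_{l+1})\le K\xi_k^4.\tag{4.2}$$
If all large indices were high, this would give $d_k\le K\xi_k^4\le Kd_k^2$. That is impossible, because $0<d_k\to0$. So there are infinitely many low indices.

Let $j$ be a large high index, and let $i<j$ be the last low one. Then $i\to\infty$ with $j$. By (b),
$$\xi_j\le\xi_{i+1}\le\xi_i+s_i\le(\gamma+o(1))d_i^p.$$
By (4.2), $d_i-d_j\le s_i^2+K\xi_{i+1}^4=o(d_i)$. The claim follows. □

**Lemma 4.2** *If a problem of the form* (4.1) *satisfies* (A3) *and $\|T^k\|\gtrsim\|f^k\|$, then $e_k\asymp d_k\asymp k^{-1/5}$.*

*Proof* Here $\|f^k\|\asymp\|f(x^k)\|\asymp e_k$. By Lemma 3.4, all late steps are tangential and $s_k\asymp e_k^3$. By (A2) and Lemma 3.2,
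$$\langle f^k,x^k\rangle\ge\langle f^k,x^k-z^k\rangle\gtrsim g_k\asymp\|f^k\|e_k.$$
By (3.8), $|\beta_k\langle X^k,x^k\rangle|\lesssim\|f^k\|d_k$. Hence, for a large fixed $\gamma$, the inequality $e_k>\gamma d_k$ implies $\langle T^k,x^k\rangle\ge c\|f^k\|e_k$. Since $b_k\|f^k\|\ge s_k$, for such large $k$ we get
$$e_{k+1}^2\le e_k^2-2cs_ke_k+s_k^2\le e_k^2-cs_ke_k,$$
and so $e_k-e_{k+1}\ge cs_k/2$.

Lemma 4.1 with $\xi_k=e_k$ and $p=1$ now gives $e_k\lesssim d_k$. Thus $e_k\asymp d_k$ and $d_k-d_{k+1}=s_k^2\asymp d_k^6$. Apply Lemma 2.2. □

To apply this to quadratic programs, define the thresholds
$$q_m=\frac{1-2\eta^m}{2\tau_m(1-\eta^m)}\qquad(m\ge\bar m).$$
They are positive and increasing in $m$, and $\tau_mq_m<1/2$. For a symmetric matrix $M$, write $q(v)=\langle Mv,v\rangle/\|v\|^2$.

**Theorem 4.1** *Let $\rho>0$ and $\eta\in(0,1)$ be arbitrary. In* (4.1) *take $f(x)=Mx$, where $M$ is symmetric and its extreme eigenvalues satisfy*
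$$0<\lambda_{\min}<q_m<\lambda_{\max}\le2\lambda_{\min}$$
*for some $m\ge\bar m$. Then*
$$U=\big\{v\ne0:\ q\big((I-\tau_{m+1}M)^{-1}v\big)<q_m<q\big((I-\tau_mM)^{-1}v\big)\big\}$$
*is a nonempty open cone in $\mathbb R^N$, and $e_k\asymp d_k\asymp k^{-1/5}$ for every $x^g\in U$.*

*Proof* For $v\ne0$ and $0\le t<1/\lambda_{\max}$, put $\psi_v(t)=q((I-tM)^{-1}v)$. This range includes $\tau_m$, because $\tau_m\lambda_{\max}<2\tau_mq_m<1$.

In an eigenbasis, $\psi_v(t)$ is the mean of the eigenvalues $\lambda_i$ with weights proportional to $v_i^2(1-t\lambda_i)^{-2}$. Its derivative is the covariance of $\lambda_i$ and $2\lambda_i/(1-t\lambda_i)$ under these weights. Hence $\psi_v$ is nondecreasing, and it is strictly increasing unless $v$ is an eigenvector.

Choose a combination $v_0$ of eigenvectors for $\lambda_{\min}$ and $\lambda_{\max}$ with $q(v_0)=q_m$, and choose $t\in(\tau_{m+1},\tau_m)$. Then $(I-tM)v_0\in U$. Clearly $U$ is an open cone and $U=-U$.

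We claim that $f^k\notin U$ for every $k$. Put $v=Mx^k$. For an exponent $l$, the test (3.7) reads $(1-\eta^l)(1-\tau_lq(v))\ge1/2$. It holds exactly when $l\ge\bar m$ and $q(v)\le q_l$. In particular, $t_k\lambda_{\max}\le2t_kq(v)<1$. Since $f^k=(I-t_kM)v$, we have $\psi_{f^k}(t_k)=q(v)$. There are two cases.

*Case 1:* $q(v)\le q_m$. Then $t_k\ge\tau_m$, so $\psi_{f^k}(\tau_m)\le q_m$.

*Case 2:* $q(v)>q_m$. Then $t_k\le\tau_{m+1}$, so $\psi_{f^k}(\tau_{m+1})>q_m$.

This proves the claim. If $x^g\in U$, then $X^k\to-x^g\in U$. So the angle between the lines spanned by $f^k$ and $X^k$ is eventually bounded away from zero, and Lemma 4.2 applies. □

*Remark 4.1* For $\rho=1$ and $\eta=1/2$ we have $\bar m=2$ and $q_2=4/3$. With $M=\operatorname{diag}(1,2)$,
$$U=\{v:\ \sqrt2/3<|v_2/v_1|<3\sqrt2/7\}.$$
This cone contains $(2,1)$, which proves the assertion about (1.3). On the same problem with $\rho\le1/16$, Theorem 3.2 gives $e_k\lesssim k^{-1/3}$.

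In high dimension the order $k^{-1/5}$ can hold for most guesses.

**Corollary 4.1** *Let $\rho>0$, $\eta\in(0,1)$ and $\varepsilon\in(0,1)$. For every large even $N$ there is a symmetric positive definite $M$ with condition number $1+\varepsilon$ and the following property. If $f(x)=Mx$ in* (4.1) *and $x^g$ is uniformly distributed on the unit sphere of $\mathbb R^N$, then $e_k\asymp k^{-1/5}$ with probability at least $1-\varepsilon$.*

*Proof* Take $m=\bar m$ and $M=\operatorname{diag}(\lambda I_{N/2},(1+\varepsilon)\lambda I_{N/2})$, and split $v=(v',v'')$ accordingly. Then $\psi_v$ depends on $v$ only through the ratio $\|v'\|/\|v''\|$.

Fix $t\in(\tau_{m+1},\tau_m)$. By the intermediate value theorem, there is $\lambda\in(q_m/(1+\varepsilon),q_m)$ for which $\psi_v(t)=q_m$ when the ratio equals $1$. Then $U$ contains every $v$ whose ratio lies in an interval around $1$ that does not depend on $N$. By the law of large numbers for Gaussian vectors, the ratio for $x^g$ tends to $1$ in probability as $N\to\infty$. □

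The next example attains all three bounds of Theorem 3.1(ii) at once.

**Theorem 4.2** *For all $\rho>0$, $\eta\in(0,1)$ and $\theta\in(0,1]$, there is a problem of the form* (4.1) *in $\mathbb R^4$ whose operator is monotone, satisfies* (A1) *and* (A4), *and gives*
$$d_k\asymp k^{-\theta/(6-\theta)},\qquad e_k\asymp k^{-\theta/(12-2\theta)},\qquad r_k\asymp k^{-1/(6-\theta)}.$$
*Since $\theta$ can be arbitrarily small, the exponent $1/6$ in Theorem* 3.1(i) *cannot be increased either.*

*Proof* Put $p=1/\theta$, $\nu=1/(p+1)$ and $\tau=\tau_{\bar m}$. Choose $\alpha>0$ and $\kappa\in(0,1]$ so small that
$$3^{p+1}\alpha\tau\le\frac18,\qquad(1-\eta^{\bar m})(1-2\alpha\tau)^p>\frac12\Big(1+\frac{4\kappa^2}{(1-\eta)^2}\Big).\tag{4.3}$$
For $x=(h,v,w)\in\mathbb R^3$, let $Q=Q(x)=\max\{v^2-h,0\}$, and define
$$f(x)=\big(-\alpha Q^p,\ \alpha Q^p(2v-\nu\sqrt Q),\ w/\tau\big),\qquad x^g=-(1,0,\kappa).$$

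*The assumptions hold.* The map $f$ is locally Lipschitz. Let $Q>0$, let $x'=(h',v',w')\ne0$, and put $Q'=2vv'-h'$. Since $\nu(p+\frac12)<1$,
$$\langle Df(x)x',x'\rangle=\alpha Q^{p-1}\Big(pQ'^2+2Qv'^2-\nu\big(p+\tfrac12\big)\sqrt Q\,Q'v'\Big)+\frac{w'^2}\tau>0.$$
On the convex set $\{Q=0\}$ we have $f=(0,0,w/\tau)$. So $f$ is monotone along every line. The same computation shows that
$$\langle f(x-tf(x)),f(x)\rangle<\|f(x)\|^2\qquad\text{if }t>0\text{ and }f(x)\ne0.\tag{4.4}$$
The solution set is $S=\{h\ge v^2,\ w=0\}$, and $P_S(x^g)=0$ by Lemma 2.1. Since $\operatorname{dist}(x,S)\le Q+|w|$, (A4) holds.

*The cuts are oblique.* Let $k$ be large, and write $x^k=(h,v,w)$ and $Q=Q(x^k)$. By (4.4), the test (3.7) fails for $m<\bar m$, so $t_k\le\tau$.

Consider $z=x^k-tf(x^k)$ with $0<t\le\tau$. If $Q=0$, then $Q(z)=0$. If $Q>0$, passing from $x^k$ to $z$ lowers $v^2-h$ by $t\alpha Q^p(1+o(1))$. In either case
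$$(1-2\alpha\tau)Q\le Q(z)\le Q.\tag{4.5}$$
At both $x^k$ and $z$, the second component of $f$ is $o(1)$ times the first. The third component of $f(z)$ is $(1-t/\tau)w/\tau$. By (4.3) and (4.5), the step length $\tau$ is accepted whenever
$$|w|/\tau\le\frac{2\kappa}{1-\eta}\,\alpha Q^p.\tag{4.6}$$

Write $f^k=(f_1^k,f_2^k,f_3^k)$. Since $X^k\to(1,0,\kappa)$, the third component of $T^k$ is
$$T_3^k=\frac{f_3^k-\kappa f_1^k}{1+\kappa^2}+o(\|f^k\|).$$

*Case 1:* $t_k=\tau$. Then $f_3^k=0$, so $|T_3^k|\gtrsim\|f^k\|$. Also (3.7) gives $\|f(x^k)\|\le2\|f^k\|$, whence $|w|\le3\alpha\tau Q^p$.

*Case 2:* $t_k\le\eta\tau$. Then (4.6) fails. Hence $\|f(x^k)\|\lesssim|w|$ and $|f_3^k|\ge2\kappa|f_1^k|$, and $f_3^k$ has the sign of $w$. So $|T_3^k|\gtrsim\|f^k\|$, and $T_3^k$ has the sign of $w$.

By Lemma 3.4, all late steps are tangential and $s_k\asymp\|f(x^k)\|^3$. In Case 2 it follows that $s_k\lesssim|w_k|^3$ and $|w_k|-|w_{k+1}|\gtrsim s_k$.

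*The gap and the residual.* By (3.8), $v^2-h=\kappa w+v^2+(d_k+e_k^2)/2$. Since $v^2\le e_k^2\le d_k$, this gives
$$d_k/2-|w|\le Q\le2d_k+|w|.\tag{4.7}$$
In particular, $\|f(x^k)\|\lesssim d_k^p+|w|$.

In Case 1 we have $|w|\le Q/24$ by (4.3). Hence $Q\le3d_k$, and then $|w|\le d_k^p/8$. So Case 2 occurs whenever $|w|>d_k^p/8$. Lemma 4.1 therefore applies with $\xi_k=|w_k|$ and $\gamma=1/8$, and it gives $|w_k|\le d_k^p/4$ for large $k$.

By (4.7), $d_k/4\le Q\le3d_k$. Thus $\|f(x^k)\|\asymp d_k^p$ and $d_k-d_{k+1}\asymp d_k^{6p}$. Lemma 2.2 yields $d_k\asymp k^{-1/(6p-1)}$, and $r_k\asymp d_k^p$. These are the stated orders.

*The error.* It remains to prove $e_k\gtrsim\sqrt{d_k}$. Let $\omega_k=v_k/(1+h_k)$ be the ratio of the second coordinate of $X^k$ to the first. By (3.9),
$$\omega_{k+1}=(1-\pi_k)\omega_k+\pi_k\frac{f_2^k}{f_1^k},\qquad \pi_k=\frac{-b_kf_1^k}{1+h_{k+1}}.$$
Here $-f_1^k\asymp d_k^p\asymp\|T^k\|$. So $\pi_k\asymp s_k\asymp d_k^{3p}\gtrsim k^{-3/5}$, and $\pi_k\to0$.

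The second coordinate of $z^k$ is $\omega_k+o(\sqrt{d_k})$, and $Q(z^k)\ge d_k/5$ by (4.5). Hence, for large $k$,
$$f_2^k/f_1^k=\nu\sqrt{Q(z^k)}-2\omega_k+o(\sqrt{d_k})\ge\tfrac\nu3\sqrt{d_k}-2\omega_k.$$
Since $d_{k+1}\le d_k$, we obtain
$$\omega_{k+1}-\tfrac\nu9\sqrt{d_{k+1}}\ge(1-3\pi_k)\big(\omega_k-\tfrac\nu9\sqrt{d_k}\big).$$
Therefore $\omega_k\ge\frac\nu9\sqrt{d_k}-K\exp(-ck^{2/5})$, and $e_k\ge v_k\gtrsim\sqrt{d_k}$. □

The last two examples do not use the jumps of the linesearch, and they work for arbitrarily small $\rho$. The first shows that Theorem 3.2 is sharp. The second shows that its conclusion fails if strong monotonicity is weakened to (A3).

**Theorem 4.3** *There are absolute constants $\Lambda,\rho_0>0$ with the following property. For all $\rho\in(0,\rho_0]$ and $\eta\in(0,1)$, there are two problems of the form* (4.1) *in $\mathbb R^4$, with $\Lambda$-Lipschitz operators, such that*

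(i) *the first operator is strongly monotone with modulus $1/2$, and $e_k\gtrsim k^{-1/3}$;*

(ii) *the second operator satisfies* (A3) *with $\mu=1/2$, and $e_k\asymp k^{-1/5}$.*

*Proof* Write $x=(w,h)\in\mathbb C\times\mathbb R=\mathbb R^3$, and take $x^g=(0,-1)$. For $\varepsilon\in(0,1/2]$, put $f(0)=0$ and
$$f(x)=\Big(\varphi(x)w+\tfrac14\max\{\varepsilon-\|x-x^g\|,0\},\ h\Big)\qquad(x\neq0),$$
where
$$\varphi=1+\mathrm i\ \text{ in (i)},\qquad \varphi(x)=\mathrm i-1+\frac{4|w|^2}{\|x\|^2}\ \text{ in (ii)}.$$
The term containing $\varepsilon$, which we call the bump, serves only to move the iterates off the axis $w=0$.

Without the bump, $f$ is positively homogeneous and smooth away from the origin. So $f$ is Lipschitz with an absolute constant. In (i) it is strongly monotone with modulus $3/4$. In (ii), put $t=|w|^2/\|x\|^2$. Without the bump,
$$\langle f(x),x\rangle=(4t^2-2t+1)\|x\|^2\ge\tfrac34\|x\|^2.$$
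On its support the bump changes this value by at most $\varepsilon^2/4\le\|x\|^2/4$. So (A3) holds with $\mu=1/2$. In both problems $\|f(x^k)\|\asymp e_k$, and (3.8) gives
$$d_k/2\le-h_k\le d_k.\tag{4.8}$$

*Leaving the axis.* We take $\rho_0\le1$. By Lemma 3.2 and (3.7), $t_1$ and $\delta_1$ have positive lower bounds that do not depend on $\varepsilon$. Fix $\varepsilon$ so small that $\varepsilon<\min\{t_1,\delta_1^2/4\}$.

The bump then vanishes at $z^1=(-t_1\varepsilon/4,\,t_1-1)$, so the first component of $f(z^1)$ is nonzero. Since $x^2=(x^1+u^1)/2$, we get $w_2\ne0$.

For $k\ge2$, the inclusion $0\in D_k$ gives $1+h_k\ge\|X^k\|^2\ge\delta_1^2/4>\varepsilon$. The last coordinate of $z^k$ is $(1-t_k)h_k\ge h_k$. So the bump vanishes at $x^k$ and $z^k$, and
$$f^k=(\varphi_kw_k,\ (1-t_k)h_k),\qquad\varphi_k=\varphi(z^k)\big(1-t_k\varphi(x^k)\big).$$
The function $\varphi$ is homogeneous of degree zero, and $\|z^k-x^k\|\le\rho\Lambda\|x^k\|$. We can therefore choose an absolute $\rho_0$ such that $|\varphi_k-\varphi(x^k)|\le1/4$. In particular, $\operatorname{Im}\varphi_k\ge3/4$. By (3.9) and induction,
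$$w_{k+1}=(a_k-b_k\varphi_k)w_k\ne0.\tag{4.9}$$
The first component of $T^k$ is $(\varphi_k-\beta_k)w_k$ with $\beta_k$ real, and $T^k$ is orthogonal to $X^k=(w_k,1+h_k)$. Hence $\|T^k\|\asymp|w_k|$.

*Proof of* (i). Since $\operatorname{Im}\varphi_k\ge3/4$ and $|\varphi_k|\le2$, (4.9) and (3.9) give
$$|w_{k+1}|\gtrsim(a_k+b_k)|w_k|\gtrsim(1+b_k)|w_k|.$$

In a late radial step we have $b_k\asymp1/e_k$. So $|w_{k+1}|\ge2|w_k|$ and $s_k\gtrsim|w_k|/e_k$. Lemma 3.4(ii) gives $s_k^2\lesssim e_k^3$, and hence $|w_k|\lesssim e_k^{5/2}$. By (4.8), this means $|w_k|\lesssim d_k^{5/2}$.

Since $0\ne w_k\to0$, infinitely many steps are tangential. In a late tangential step, Lemma 3.4(i) gives
$$|w_{k+1}|\gtrsim\sqrt{b_k}\,|w_k|\asymp e_k^2\gtrsim d_{k+1}^2,$$
so the next step cannot be radial. Thus all late steps are tangential, and
$$|w_k|\gtrsim d_k^2,\qquad s_k\asymp e_k^4/|w_k|.\tag{4.10}$$

If $|w_k|\le d_k$, then $e_k\asymp d_k$ and $s_k\lesssim d_k^2$. If $|w_k|>d_k$, then $e_k\asymp|w_k|$, $s_k\asymp|w_k|^3$ and $b_k\asymp|w_k|^2$. In the latter case, since $\operatorname{Re}(\varphi_k-\beta_k)\ge1/2$ for large $k$,
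$$|w_{k+1}|=|1-b_k(\varphi_k-\beta_k)|\,|w_k|\le(1-b_k/4)|w_k|\le|w_k|-cs_k.$$
Lemma 4.1 with $\xi_k=|w_k|$ and $p=\gamma=1$ gives $|w_k|\le2d_k$, so $e_k\asymp d_k$. By (4.10), $d_k-d_{k+1}=s_k^2\lesssim d_k^4$. Lemma 2.2 yields $e_k\gtrsim k^{-1/3}$.

*Proof of* (ii). Let $k$ be large. If $|w_k|\le d_k/8$, then $|w_k|\le|h_k|/4$, and so $\operatorname{Re}\varphi_k\le-1/2$. By (4.9) and (3.9),
$$|w_{k+1}|\ge(a_k+b_k/2)|w_k|\ge|w_k|.$$
If $|w_k|>d_k/8$, then $\|T^k\|\asymp|w_k|\asymp e_k\asymp\|f^k\|$. Lemma 3.4(iii) gives $s_k\lesssim|w_k|^3$, so $|w_{k+1}|\ge|w_k|/2$. In both cases,
$$\frac{|w_{k+1}|}{d_{k+1}}\ge\min\Big\{\frac{|w_k|}{d_k},\frac1{16}\Big\}.$$
Since $w_k\ne0$, it follows that $|w_k|\gtrsim d_k$. By (4.8), $\|T^k\|\asymp|w_k|\asymp e_k\asymp\|f^k\|$, and Lemma 4.2 applies. □

*Remark 4.2* The lower bounds concern Algorithm 1 only. The second algorithm in [2] follows Solodov and Svaiter [7]. It uses the test $\langle F(z^k),x^k-y^k\rangle\ge\sigma r_k^2$, and takes for $u^k$ the projection of $x^k$ onto $\{y\in C:\langle F(z^k),y-z^k\rangle\le0\}$. If $0<\sigma\rho<1$, then $\eta_k$ is again bounded below, and
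$$\delta_k\ge\frac{\langle F(z^k),x^k-z^k\rangle}{\|F(z^k)\|}\gtrsim r_k^2.$$
The proof of Theorem 3.1 then gives $\sum_k r_k^4<\infty$ and, under (A4), $e_k\lesssim k^{-\theta/(8-2\theta)}$. By Theorem 4.2, the second algorithm thus has a strictly better worst-case order than the first under (A1), (A2) and (A4). We do not know whether its exponents are sharp.
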